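\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Uc}{\mathcal{U}}

\title{\bf A Short Proof of an Input-to-State Stability Criterion\\ for Nonlinear Parabolic PDEs with Dirichlet Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Mironchenko, Karafyllis and Krstic: a scalar nonlinear parabolic equation on a bounded domain is input-to-state stable (ISS) w.r.t.\ Dirichlet boundary inputs if and only if an associated equation with zero boundary values is ISS w.r.t.\ constant distributed inputs. States are measured in $L^p$, $1\le p\le\infty$, and inputs in the sup-norm. As in the original theorem, we assume that global classical solutions exist, that the nonlinearity is one-sided Lipschitz, and that the state space admits cutoffs at the boundary.

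The proof bounds a given trajectory by two solutions of the associated equation which start from one and the same state, no larger than the given initial state. It covers exponential ISS as well, yields an explicit gain, and needs neither uniform parabolicity nor differentiability of the nonlinearity.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), introduced by Sontag \cite{Son89}, expresses in a single inequality that a system forgets its initial state and tolerates bounded disturbances. For partial differential equations (PDEs) with distributed inputs, this inequality can often be obtained from a Lyapunov functional \cite{MaP11,MiP20}. Dirichlet boundary inputs are harder to handle, because they produce boundary terms which the usual energy estimates do not control.

Several methods address this difficulty. In \cite{KaK16,KaK17} eigenfunction expansions and finite differences give ISS estimates for linear equations in one space dimension. In \cite{Sch19} semigroup methods are applied to linear and some semilinear systems. In \cite{ZhZ19} the solution of a one-dimensional problem is split into a part bounded by the maximum principle and a part treated by an energy estimate. In \cite{ZZD20} the sup-distance between disturbed and undisturbed solutions is bounded by De Giorgi iteration, and in \cite{ZhZ26} Lyapunov functionals are built from truncations at a level set by the input. These works give concrete estimates, under structural conditions that make the equation stable.

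Mironchenko, Karafyllis and Krstic \cite{MKK18,MKK19} obtained a necessary and sufficient condition instead. For a class of nonlinear parabolic equations, they showed that ISS w.r.t.\ Dirichlet inputs is equivalent to ISS of an auxiliary equation with zero boundary values and constant distributed inputs \cite[Theorems IV.4 and IV.5]{MKK18}. The only proof that we know is the one in \cite{MKK19}, which has four parts:
\begin{enumerate}
\item[(a)] an abstract reduction theorem for monotone control systems in the sense of \cite{AnS03};
\item[(b)] a comparison principle, deduced from a theorem in \cite{Fri64} by transforming and perturbing the nonlinear equation;
\item[(c)] a verification of the hypotheses of (a), which uses a uniqueness theorem from \cite{Fri64} and constructs an upper and a lower initial state with suitable norm bounds;
\item[(d)] the transfer of ISS estimates, in both directions, between constant boundary inputs and constant distributed inputs.
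\end{enumerate}

\emph{In this paper we prove the same equivalence, under assumptions (H1)--(H3) below, using elementary calculus only.} These assumptions concern existence of classical solutions, a one-sided Lipschitz bound and boundary cutoffs, and they follow from the hypotheses of \cite{MKK18}.

The simplification comes from passing directly from the auxiliary equation to arbitrary boundary inputs. Given an initial state $x_0$ and a constant $c$ exceeding the norm of the input, we cut $x_0$ off at the boundary \emph{once}. The resulting state $y_0$ satisfies $|y_0|\le|x_0|$ and $|x_0-y_0|\le c$. The two auxiliary solutions $y_\pm$ which start from $y_0$, with inputs $\pm c$, then enclose the given solution $x$:
\[
y_--c\ \le\ x\ \le\ y_++c .
\]
Taking norms gives the ISS estimate at once. In \cite{MKK19}, by contrast, the bound on the enclosing initial states involves both $x_0$ and the input, and the two contributions must be separated afterwards. Our route makes (a), (c) and one direction of (d) unnecessary, and we replace (b) by a direct argument at a maximum point.

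Enclosure by solutions with constant boundary values, the use of a cutoff, and the shift by a constant are all ideas of \cite{MKK18,MKK19}. Our proof of the easy implication (ii)$\Rightarrow$(iii) below is also theirs. The maximum point argument is classical, see \cite[Chapter 2]{Fri64} and \cite{Wal70}. Related devices appear in \cite{ZZD20}, where solutions with a common initial state are compared, and in \cite{ZhZ26}, where the excess of $|x|$ over a level is estimated. Our contribution is the common initial state $y_0$, the direct proof that it permits, and the resulting estimate \eqref{eq:explicit}.

Section~\ref{sec:mon} states the assumptions and proves the comparison principle. Section~\ref{sec:main} contains the main theorem. In Section~\ref{sec:lin} we apply it to linear equations. No outside result is used in the proofs.

We use the following notation. We write $\R_+:=[0,\infty)$, and $G\subset\R^n$ is a nonempty bounded open set with boundary $\partial G$, closure $\overline G$ and Lebesgue measure $\mu(G)$. An exponent $p\in[1,\infty]$ is fixed throughout, $\|\cdot\|_p$ is the norm of $L^p(G)$, and
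\[
m:=\|1\|_p=\mu(G)^{1/p},\qquad\text{with } 1/\infty:=0 .
\]
Real numbers are identified with constant functions, and $x[t]:=x(t,\cdot)$. The class $\K$ consists of the continuous strictly increasing functions $\gamma:\R_+\to\R_+$ with $\gamma(0)=0$, and $\Kinf$ of its unbounded members. A continuous function $\beta:\R_+^2\to\R_+$ belongs to $\KL$ if $\beta(\cdot,t)\in\K$ for all $t\geq0$ and $\beta(r,\cdot)$ decreases strictly to zero for all $r>0$.

\section{Monotonicity of parabolic equations with boundary inputs}
\label{sec:mon}

We study the problem
\begin{align}
\partial_t x&=\sum_{i,j=1}^n a_{ij}(z)\,\partial_{z_i}\partial_{z_j}x+f(z,x,\nabla x)
&&\text{in }(0,\infty)\times G,\label{eq:pde}\\
x[0]&=x_0\ \text{ on }\overline G,\qquad x=u\ \text{ on }\R_+\times\partial G.\label{eq:data}
\end{align}
The functions $a_{ij}:\overline G\to\R$ and $f:\overline G\times\R\times\R^n\to\R$ are continuous, and
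\begin{equation}\label{eq:parabolic}
\sum_{i,j=1}^n a_{ij}(z)\xi_i\xi_j\ge0\qquad\text{for all } z\in G,\ \xi\in\R^n .
\end{equation}
A \emph{solution} is always classical: it is continuous on $\R_+\times\overline G$, and on $(0,\infty)\times G$ it is $C^1$ in $t$ and $C^2$ in $z$. The input space $\Uc$ consists of the bounded continuous functions on $\R_+\times\partial G$, with the sup-norm $\|\cdot\|_\Uc$. We denote by $\Uc_c$ the set of inputs that are constant in both time and space.

We make three assumptions.
\begin{itemize}
\item[(H1)] The state space $X$ is a linear subspace of $C^0(\overline G)$ that contains the constants. Each $x_0\in X$ has a set $\Uc(x_0)\subset\Uc$ of admissible inputs, all of which satisfy $u[0]=x_0$ on $\partial G$. If $x_0$ equals a constant $v$ on $\partial G$, then $v\in\Uc(x_0)$. For all $x_0\in X$ and $u\in\Uc(x_0)$, problem \eqref{eq:pde}, \eqref{eq:data} has a solution with $x[t]\in X$ for all $t\ge0$.

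\item[(H2)] For each bounded $W\subset\R$ there is $\kappa>0$ such that
\[
f(z,w_1,\xi)-f(z,w_2,\xi)<\kappa(w_1-w_2)
\]
whenever $z\in G$, $\xi\in\R^n$, $w_1,w_2\in W$ and $w_1>w_2$.

\item[(H3)] For all $x_0\in X$ and $\delta>0$ there is a continuous $k:\overline G\to[0,1]$ such that $k=1$ on $\partial G$, $k(z)=0$ if $\operatorname{dist}(z,\partial G)\ge\delta$, and $(1-k)x_0\in X$.
\end{itemize}

\begin{remark}
Assumption (H1) is that of \cite{MKK18}, and (H3) is the case $a=0$ of the assumption with the same name there. In addition, \cite{MKK18} requires uniform parabolicity in place of \eqref{eq:parabolic}, and continuous differentiability of $f$ in $(w,\xi)$. We use neither.
\end{remark}

The only fact about the PDE that we need is the following classical one.

\begin{proposition}\label{prop:comparison}
Assume (H2). Let $x,\tilde x$ be solutions of \eqref{eq:pde} with $x\le\tilde x$ on $\{0\}\times\overline G$ and on $\R_+\times\partial G$. Then $x\le\tilde x$ on $\R_+\times\overline G$.
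\end{proposition}

\begin{proof}
Suppose that $d:=x-\tilde x$ is positive somewhere in $[0,T]\times\overline G$. Take $\kappa$ from (H2) for a bounded set $W$ containing the values of $x$ and $\tilde x$ on this cylinder. The maximum of $e^{-\kappa t}d$ over the cylinder is positive, so it is attained at a point with $0<t\le T$ and $z\in G$. At this point $d>0$, $\partial_td\ge\kappa d$, $\nabla x=\nabla\tilde x$, and the spatial Hessian of $d$ is negative semidefinite. Subtracting the two equations and using \eqref{eq:parabolic} and (H2), we get
\[
\kappa d\le\partial_td\le f(z,x,\nabla x)-f(z,\tilde x,\nabla x)<\kappa d,
\]
a contradiction.
\end{proof}

In particular, the solution in (H1) is unique. We denote its value $x[t]$ by $\phi(t,x_0,u)$.

\section{Input-to-state stability of the nonlinear problem}
\label{sec:main}

\begin{definition}\label{def:ISS}
System \eqref{eq:pde}, \eqref{eq:data} is \emph{ISS w.r.t.\ inputs in} $\Uc'\subset\Uc$ if there are $\beta\in\KL$ and a \emph{gain} $\gamma\in\K$ such that
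\[
\|\phi(t,x_0,u)\|_p\le\beta(\|x_0\|_p,t)+\gamma(\|u\|_\Uc)
\]
for all $x_0\in X$, $u\in\Uc(x_0)\cap\Uc'$ and $t\ge0$. It is \emph{exp-ISS} w.r.t.\ these inputs if one can take $\gamma\in\Kinf$ and $\beta(r,t)=Me^{-\lambda t}r$ with $M,\lambda>0$.
\end{definition}

The auxiliary system has the state space $Y:=\{y_0\in X: y_0=0\text{ on }\partial G\}$ and a constant input $v\in\R$:
\begin{equation}\label{eq:aux}
\begin{aligned}
\partial_t y&=\sum_{i,j=1}^n a_{ij}(z)\,\partial_{z_i}\partial_{z_j}y+f(z,y+v,\nabla y)
\quad\text{in }(0,\infty)\times G,\\
y[0]&=y_0\ \text{ on }\overline G,\qquad y=0\ \text{ on }\R_+\times\partial G.
\end{aligned}
\end{equation}
A function $y$ solves \eqref{eq:aux} exactly when $y+v$ solves \eqref{eq:pde}, \eqref{eq:data} with initial state $y_0+v$ and input $v$. Under (H1) and (H2), for all $y_0\in Y$ and $v\in\R$, problem \eqref{eq:aux} therefore has the unique solution
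\begin{equation}\label{eq:shift}
\phi_y(t,y_0,v)=\phi(t,y_0+v,v)-v\in Y .
\end{equation}
ISS and exp-ISS of \eqref{eq:aux} are defined as above, by the estimate
\begin{equation}\label{eq:auxISS}
\|\phi_y(t,y_0,v)\|_p\le\beta(\|y_0\|_p,t)+\gamma(|v|),\qquad y_0\in Y,\ v\in\R,\ t\ge0 .
\end{equation}

We now come to the main result. \emph{The equivalence is the theorem of \cite{MKK18,MKK19}; estimate \eqref{eq:explicit} is a by-product of the present proof.}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), and let $p\in[1,\infty]$. The following are equivalent:
\begin{itemize}
\item[(i)] System \eqref{eq:pde}, \eqref{eq:data} is ISS w.r.t.\ inputs in $\Uc$.
\item[(ii)] System \eqref{eq:pde}, \eqref{eq:data} is ISS w.r.t.\ inputs in $\Uc_c$.
\item[(iii)] System \eqref{eq:aux} is ISS.
\end{itemize}
Moreover, \eqref{eq:auxISS} implies that for all $x_0\in X$, $u\in\Uc(x_0)$ and $t\ge0$,
\begin{equation}\label{eq:explicit}
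\|\phi(t,x_0,u)\|_p\le2^{1/p}\beta(\|x_0\|_p,t)+2^{1/p}\gamma(\|u\|_\Uc)+m\|u\|_\Uc .
\end{equation}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) holds because $\Uc_c\subset\Uc$.

\smallskip
(ii)$\Rightarrow$(iii). Let $\beta,\gamma$ be given by (ii). By \eqref{eq:shift} and the inequality $\beta(r+s,t)\le\beta(2r,t)+\beta(2s,0)$,
\begin{equation}\label{eq:easy}
\begin{aligned}
\|\phi_y(t,y_0,v)\|_p&\le\beta(\|y_0\|_p+m|v|,t)+\gamma(|v|)+m|v|\\
&\le\beta(2\|y_0\|_p,t)+\big[\beta(2m|v|,0)+\gamma(|v|)+m|v|\big].
\end{aligned}
\end{equation}
This is an ISS estimate for \eqref{eq:aux}.

\smallskip
(iii)$\Rightarrow$(i). Assume \eqref{eq:auxISS}. Let $x$ be the solution with data $x_0\in X$ and $u\in\Uc(x_0)$, and fix $c>\|u\|_\Uc$. Since $x_0=u[0]$ on $\partial G$, the compact set $\{z\in\overline G:|x_0(z)|\ge c\}$ does not meet $\partial G$. Hence (H3), with small $\delta$, provides a cutoff $k$ that vanishes on this set. The state $y_0:=(1-k)x_0$ belongs to $Y$ and satisfies
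\[
|y_0|\le|x_0|,\qquad |x_0-y_0|=k|x_0|\le c .
\]
Put $y_\pm[t]:=\phi_y(t,y_0,\pm c)$. The functions $y_\pm\pm c$ solve \eqref{eq:pde} with initial values $y_0\pm c$ and boundary values $\pm c$. These data enclose $x_0$ and $u$, so Proposition~\ref{prop:comparison} gives $y_--c\le x\le y_++c$. Consequently,
\[
|x|\le\max\{|y_-|,|y_+|\}+c .
\]
The $L^p$-norm of the maximum of two nonnegative functions is at most $2^{1/p}$ times the larger of their norms. Thus \eqref{eq:auxISS} and $\|y_0\|_p\le\|x_0\|_p$ yield
\[
\|x[t]\|_p\le2^{1/p}\big(\beta(\|x_0\|_p,t)+\gamma(c)\big)+mc .
\]
Letting $c\downarrow\|u\|_\Uc$, we obtain \eqref{eq:explicit}, and hence (i).
\end{proof}

The exponential version needs no further argument.

\begin{theorem}\label{thm:exp}
Assume (H1)--(H3), and let $p\in[1,\infty]$. Statements (i)--(iii) of Theorem~\ref{thm:main} remain equivalent if ``ISS'' is replaced throughout by ``exp-ISS'', or by ``exp-ISS with a linear gain''.
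\end{theorem}

\begin{proof}
If $\beta(r,t)=Me^{-\lambda t}r$, then \eqref{eq:easy} and \eqref{eq:explicit} are exp-ISS estimates with the same rate $\lambda$. Their gains are linear when $\gamma$ is linear.
\end{proof}

In both theorems, $\Uc_c$ may be replaced in (ii) by any class $\Uc'$ with $\Uc_c\subset\Uc'\subset\Uc$, since the modified statement follows from (i) and implies (ii). This includes the class of inputs that are constant in time only, which appears in \cite[Theorem IV.5]{MKK18}.

\begin{remark}
The gain in \eqref{eq:explicit} does not involve $\beta$, and for $p=\infty$ the transient bound $\beta$ carries over unchanged. The coefficient $m$ cannot be lowered in general. Indeed, suppose that $f$ is independent of $w$ and that \eqref{eq:aux} is ISS. Then $v$ does not occur in \eqref{eq:aux}, so $\gamma$ may be taken arbitrarily small, and \eqref{eq:explicit} holds with the gain $s\mapsto ms$. On the other hand, zero is then a solution of \eqref{eq:pde}, and therefore so is every constant $s\geq 0$. Letting $t\to\infty$ along these solutions shows that every gain of \eqref{eq:pde}, \eqref{eq:data} is at least $ms$.
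\end{remark}

\section{ISS of linear equations with Dirichlet inputs}
\label{sec:lin}

Consider now
\begin{equation}\label{eq:linear}
f(z,w,\xi)=b(z)\cdot\xi+q(z)w,
\end{equation}
with $b$ and $q$ continuous on $\overline G$. Then (H2) holds automatically. We call \eqref{eq:pde}, \eqref{eq:data} \emph{uniformly globally asymptotically stable for zero input} (0-UGAS) if there is $\beta\in\KL$ such that $\|\phi(t,y_0,0)\|_p\le\beta(\|y_0\|_p,t)$ for all $y_0\in Y$ and $t\ge0$.

For the heat equation with a constant reaction coefficient, the next statement is \cite[Corollary V.1]{MKK18}. It is proved there with analytic semigroups, treating $p=1$, $1<p<\infty$ and $p=\infty$ separately. A standard iteration in time covers all $p$ together.

\begin{corollary}
Let $f$ be given by \eqref{eq:linear}, assume (H1) and (H3), and let $p\in[1,\infty]$. Then \eqref{eq:pde}, \eqref{eq:data} is exp-ISS w.r.t.\ inputs in $\Uc$ with a linear gain if and only if it is 0-UGAS.
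\end{corollary}

\begin{proof}
Necessity follows by taking $u=0$. Conversely, assume 0-UGAS and let $y[t]:=\phi_y(t,y_0,v)$. Problem \eqref{eq:aux} is autonomous, linear in $(y,v)$ and uniquely solvable. Hence $\phi_y(s,\cdot,0)=\phi(s,\cdot,0)$ is a linear operator on $Y$ of norm at most $\beta(1,s)$, and
\[
y[t+s]=\phi_y(s,y[t],0)+v\,\phi_y(s,0,1),\qquad t,s\ge0 .
\]
Choose $T>0$ with $\beta(1,T)\le1/2$. Put $B:=\beta(1,0)$ and $C:=\max_{0\le s\le T}\|\phi_y(s,0,1)\|_p$, which is finite by continuity. Induction gives $\|y[jT]\|_p\le2^{-j}\|y_0\|_p+2C|v|$ for $j=0,1,\dots$. Writing $t=jT+s$ with $0\le s<T$, we obtain
\[
\|y[t]\|_p\le2B\,2^{-t/T}\|y_0\|_p+(2B+1)C|v| .
\]
Thus \eqref{eq:aux} is exp-ISS with a linear gain, and Theorem~\ref{thm:exp} applies.
\end{proof}

\section{Conclusions}

Under (H1)--(H3), the reduction of ISS with Dirichlet inputs to ISS with constant distributed inputs follows from one cutoff of the initial state and one maximum point argument. The same proof treats ISS, exponential ISS and linear gains for every $p\in[1,\infty]$, and it converts any ISS estimate for the auxiliary equation into an explicit one for the original equation.

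As in \cite{MKK18}, the results concern scalar equations, and global existence of classical solutions is assumed. The equation enters the proof of Theorem~\ref{thm:main} only through the comparison principle and the shift \eqref{eq:shift}, which suggests trying the same argument for weak solutions and for cooperative systems.

\end{document}
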